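# THE RESOLUTION LIMIT OF ESSENTIALLY MULTIVARIATE ANALYSIS INSIDE THE SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider populations with bounded fourth moments of projections and a well-conditioned covariance matrix, in dimension comparable with the sample size $N$. The components may be dependent, and quadratic forms need not concentrate. At inner points of the spectrum, the normalized trace of the resolvent at height $\eta\ge 1/N$ is within $C\big(1/(N\eta)+\sqrt{\gamma/N}\big)$ of a non-random value in the square mean; here $\gamma\le1$ is Serdobolskii's measure of dependence. When the first term leads and $\eta$, $1/(N\eta)$ are small, we prove a matching lower bound for every such population, at some height comparable with $\eta$. For identity covariance and small $\gamma$, the worst-case error of the description by two moments on these scales has the exact order $\gamma+1/(N\eta)$.

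## Introduction

In the theory of V. I. Serdobolskii [1], a population enters the remainder terms through two numbers: the largest fourth moment $M$ of a projection and a measure $\gamma$ of the variance of quadratic forms. Resolvents of sample covariance matrices, taken away from the spectrum, are described by the first two moments with an error of order $\sqrt{\gamma+1/N}$. The closing discussion of [1] observes that refined procedures require averaging over short intervals, and that the accuracy may then fall to a small power of the dimension. We determine how short the intervals of the sample spectrum may be under the assumptions of that theory, and what accuracy is possible on them.

The Marchenko–Pastur law [2] on intervals of fixed length is well understood for dependent components [3]–[5]. On intervals of length $N^{-1+\varepsilon}$ it was obtained in [6], [7] for linear images of independent variables. For Wigner matrices with independent entries, four moments suffice [8]. The closest results for dependent components are due to Fan, Ma, Paquette and Wang [9] and to Ma and Misiakiewicz [10]; a conditional version appears in [11]. These authors assume that each form $x^T\Omega x$ is concentrated, with overwhelming probability, within $N^\varepsilon$ times the Hilbert–Schmidt norm of $\Omega$. The hypotheses of [9], [10] control all moments of projections and force $\gamma\le N^{-1+\varepsilon}$. With four moments alone, Chan, Tarokh and Xiong [12] reached the scale $N^{-1/4+\varepsilon}$ for populations generated by linear codes. Lower bounds on local fluctuations are known for independent entries from central limit theorems [13].

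Throughout, $M$ is bounded, the covariance matrix is bounded below, and the dimension is comparable with $N$. We work at *inner points* $z=u+i\eta$, where the solution of a canonical equation is bounded and has a uniformly positive imaginary part. When $\gamma$ is below a constant, these include the points of the usual bulk.

In Section 1 we prove stability of the canonical equation without any restriction on $\gamma$. Sections 2 and 3 give the remainder $1/(N\eta)+\sqrt{\gamma/N}$ for traces, for all $\eta\ge1/N$ and without logarithmic factors. They also give convergence of individual matrix elements for $\eta\ge N^{-1+\varepsilon}$. Section 4 contains the lower bound: if $\eta$ and $1/(N\eta)$ are small and $\eta\le(\gamma N)^{-1/2}$, *every* population has fluctuations of order $1/(N\eta)$ at some height comparable with $\eta$. In Section 5 we show that, for small $\gamma$, replacing the population by its first two moments costs an additional term of order $\gamma$, which does not grow as $\eta$ decreases. Examples show that this term is necessary and that the bound on $M$ cannot be dropped.

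We add observations one at a time while moving the argument of the resolvent. This idea goes back to [2]; it also underlies the method of characteristics [14] and the barrier method [15]. The contraction used in Section 1 is related to that in [16], but we need no lower bound on the mixed fourth moments. The main new step is a martingale estimate, in the Schatten class of order 4, for an operator acting on functions of one observation.

We now fix notation. Let $x_1,\dots,x_N$ be independent copies of $x\in\mathbb R^n$, with $\mathbf Ex=0$ and $\Sigma=\mathbf Exx^T$. Put $y=n/N$ and

$$S_k=N^{-1}\sum_{j\le k}x_jx_j^T,\qquad H(z)=(S_N-z)^{-1},\qquad g(z)=n^{-1}\operatorname{tr}H(z),\tag{0.1}$$

$$M=\sup_{|e|=1}\mathbf E(e^Tx)^4,\qquad \nu=\sup_{0\le\Omega\le I}\operatorname{var}(x^T\Omega x/n),\qquad\gamma=\nu/M\le1.\tag{0.2}$$

We fix $\kappa\in(0,1/4]$ and assume in all lemmas and theorems that

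**(A)** $\quad M\le1/\kappa,\qquad\Sigma\ge\kappa I,\qquad\kappa\le y\le1/\kappa.$

Positive constants $c,C$ depend only on $\kappa$ and on their subscripts. The operator norm is $\|X\|$, and $\|X\|_p$ are the Schatten norms. A bar denotes entrywise conjugation.

Let $\mathcal H$ be the space of square-integrable complex functions of one observation $x$, independent of the sample. Its norm is $\|f\|$, and $\langle f\rangle$ denotes the mean over this $x$ only. Bounded functions also act on $\mathcal H$ by multiplication. For a random element $\xi$ of a normed space, $[\xi]_p=(\mathbf E\|\xi\|^p)^{1/p}$.

## 1. Canonical equation and its stability

For complex matrices $X$ and $f\in\mathcal H$, define

$$q[X](x)=x^TXx/N,\qquad A[f]=\langle f\,xx^T\rangle .$$

Then $\langle f\,q[X]\rangle=N^{-1}\operatorname{tr}A[f]X$. For symmetric $X,Y$, let $T(X,Y)$ be the operator on $\mathcal H$ with kernel $(x^TXx')(x^TYx')/N^2$. Equivalently,

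$$T(X,Y)f=N^{-1}q[XA[f]Y].$$

**Lemma 1.1.** *The following estimates hold:*

1° $\|q[X]\|\le C\|X\|_1/N$, $\ \|A[f]\|\le C\|f\|$, $\ \operatorname{var}q[X]\le C\gamma\|X\|^2$;

2° $\|T(X,Y)\|\le C\|X\|\,\|Y\|_1/N^2$, $\ \|T(X,Y)\|_2\le C\|X\|_2\|Y\|_2/N^2$.

*Proof.* Minkowski's inequality gives $\mathbf E|v^Tx|^4\le M|v|^4$ for complex $v$, and $\mathbf E|Xx|^4\le M\|X\|_2^4$. Thus $\|(v^Tx)(w^Tx)\|\le\sqrt M|v||w|$. The first two estimates follow by singular value decomposition and by the Schwarz inequality. For the third, split the symmetric part of $X$ into four real non-negative matrices.

The first estimate in 2° follows from 1°. The second follows from $\mathbf E|x^TXx'|^4\le M^2\|X\|_2^4$ for independent $x,x'$. ∎

We use the canonical equation

$$R^{-1}=A[b]-z,\qquad b=(1+Q)^{-1},\qquad Q=q[R].\tag{1.1}$$

A point $z=u+i\eta$ with $0<\eta\le1$ is called *inner* if (1.1) has a solution satisfying

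$$R=R^T,\qquad\|R\|\le1/\kappa,\qquad\operatorname{Im}R\ge\kappa I.\tag{1.2}$$

Our statements hold for any such solution.

For every matrix satisfying (1.2), define $Q,b$ as in (1.1) and put

$$\omega=-\operatorname{Im}b=|b|^2\operatorname{Im}Q,\qquad\Gamma=-\operatorname{Im}R^{-1},\qquad K=N\,T(R,R).$$

Since $\operatorname{Im}R=R^*\Gamma R$, we have

$$\operatorname{Im}Q\asymp|Q|\asymp\frac{|x|^2}{N},\qquad|1+Q|\asymp1+\frac{|x|^2}{N},\qquad cI\le\Gamma\le CI.\tag{1.3}$$

The norms $\|R^{-1}\|$ and $\|K\|$ are also bounded.

**Lemma 1.2.** *Let $R$ satisfy (1.2), let $\operatorname{Im}z>0$, and suppose that $\varepsilon=\|R^{-1}+z-A[b]\|$ is at most a sufficiently small $c$. Then*

1° $\|(I-tKb^2)^{-1}\|\le C$ *for $0\le t\le1$;*

2° *equation (1.1) has a solution within $C\varepsilon$ of $R$, and this solution satisfies (1.2) with $\kappa/2$.*

*Proof.* 1°. The kernel of $K$ vanishes at $x=0$, so we may restrict functions to $x\ne0$. The substitution $x\to\Gamma^{-1/2}x$, $R\to\Gamma^{1/2}R\Gamma^{1/2}$ preserves $Q,b,K$. After it,

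$$|Rx|^2=|\bar Rx|^2=N\operatorname{Im}Q,\qquad A[\omega]\le(1+C\varepsilon)I.$$

Put $J=bKb$. For $h\in\mathcal H$, let $G=A[bh]$ and

$$v_1=\omega^{-1/2}R(bh-\omega G)x,\qquad v_2=\omega^{1/2}\Big(GRx-\frac{K(bh)}{\operatorname{Im}Q}\,\bar Rx\Big).$$

Expanding the squares and using $(\bar Rx)^*GRx=NK(bh)$, we obtain

$$\begin{aligned}\langle|v_1|^2\rangle&=N\|h\|^2-2\|RG\|_2^2+\langle\omega|RGx|^2\rangle,\\ \langle|v_2|^2\rangle&=\langle\omega|GRx|^2\rangle-N\|Jh\|^2.\end{aligned}$$

By transposition, $\|GR\|_2^2=\|RG\|_2^2\le CN\|h\|^2$. Hence

$$\langle|v_1|^2+|v_2|^2\rangle\le N\big(\|h\|^2-\|Jh\|^2+C\varepsilon\|h\|^2\big).$$

Since $x^TRGx=x^TGRx$,

$$x^T(v_1+v_2)=N\omega^{-1/2}\,bQ\,(h-\zeta Jh),\qquad\zeta=\overline{bQ}/(bQ).$$

By (1.3), $N^2|bQ|^2/(\omega|x|^2)\ge cN$. Therefore

$$\|h-\zeta Jh\|^2\le C\big(\|h\|^2-\|Jh\|^2+C\varepsilon\|h\|^2\big).\tag{1.4}$$

Now $bQ=1-b$ has imaginary part $\omega$. Thus, for $0\le t\le1$,

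$$|t-\zeta|\ge\tfrac12|1-\zeta|=\omega/|bQ|\ge c|b|.$$

Let $f=h-tJh$. Then $\|h\|^2-\|Jh\|^2\le2\|h\|\|f\|$ and $(t-\zeta)Jh=h-\zeta Jh-f$. It follows from (1.4) that

$$\|bh\|\le C\|f\|+\|bJh\|\le C\big(\|f\|+\sqrt{\|h\|\|f\|}+\sqrt\varepsilon\,\|h\|\big).$$

On the other hand, $\|h\|\le\|f\|+\|Jh\|\le\|f\|+C\|bh\|$. For small $\varepsilon$ we conclude that $\|h\|\le C\|f\|$. Since $J$ has finite rank, $I-tJ$ has a bounded inverse. Finally,

$$(I-tKb^2)^{-1}=I+tKb(I-tJ)^{-1}b.$$

2°. Return to the original variables. On symmetric matrices with $\|X-R\|\le c$, the map $\Phi(X)=(A[(1+q[X])^{-1}]-z)^{-1}$ is holomorphic and bounded. Its second derivative is therefore bounded on a smaller ball.

We have $\Phi(R)=R+O(\varepsilon)$ and $\Phi'(R)=\mathcal L+O(\varepsilon)$, where $\mathcal LX=RA[b^2q[X]]R$. By 1°, the operator

$$(I-\mathcal L)^{-1}X=X+RA\big[b^2(I-Kb^2)^{-1}q[X]\big]R$$

is bounded. Hence $X\mapsto X+(I-\mathcal L)^{-1}(\Phi(X)-X)$ is a contraction of a ball of radius $C\varepsilon$ about $R$. ∎

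## 2. Successive inclusion of observations

Fix an inner point with $L=N\eta\ge1$, and put $B=A[b]$. For $0\le k\le N$ define

$$H_k=\big(S_k+(1-k/N)B-z\big)^{-1},\qquad L_k=L+N-k.$$

Thus $H_0=R$ and $H_N=H(z)$. The matrix $-\operatorname{Im}H_k^{-1}=(1-k/N)\Gamma+(k/N)\eta I$ lies between $cL_k/N$ and $CL_k/N$. Consequently,

$$\|H_k\|\le \frac{CN}{L_k},\qquad \frac{cN}{L_k}\operatorname{Im}H_k\le H_k^*H_k\le\frac{CN}{L_k}\operatorname{Im}H_k.\tag{2.1}$$

For a non-random symmetric $\Omega$ with $\|\Omega\|\le1$, denote

$$Q_k=q[H_k],\qquad\Delta_k=Q_k-Q,\qquad T_k=T(H_k,H_k),\qquad V_k=N^{-1}q[H_k\Omega H_k].$$

We also put

$$Y_k(x)=\frac{H_kxx^TH_k}{N(1+Q_k(x))},\qquad Y_k^\circ=Y_k(x_{k+1})-\langle Y_k\rangle,\qquad\theta_k=1+N^{-1}\operatorname{tr}\operatorname{Im}H_k.$$

Since $|1+Q_k|\ge\operatorname{Im}Q_k$, (2.1) gives

$$\|Y_k(x)\|_1\le CN/L_k\quad\text{for every }x.\tag{2.2}$$

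This estimate allows us to dispense with higher moments.

**Lemma 2.1.** *Always $\|H_{k+1}-H_k\|_1\le CN\theta_k/L_k$. If $\|\Delta_k\|\le1$, then*

$$H_{k+1}-H_k=-Y_k^\circ+N^{-1}H_kA[b^2\Delta_k]H_k+N\,O\big(\|\Delta_k\|^2L_k^{-1}+L_k^{-2}\big)\tag{2.3}$$

*in the trace norm. Moreover, in the norm of $\mathcal H$ or the operator norm,*

$$\Delta_{k+1}-\Delta_k=-q[Y_k^\circ]+T_kb^2\Delta_k+O\big(\|\Delta_k\|^2L_k^{-1}+L_k^{-2}\big),\tag{2.4}$$

$$T_{k+1}-T_k=\xi_k+T_kb^2T_k+O\big(\|\Delta_k\|L_k^{-2}+L_k^{-3}\big),\tag{2.5}$$

$$V_{k+1}-V_k=\xi_k'+T_kb^2V_k+O\big(\|\Delta_k\|L_k^{-2}+L_k^{-3}\big).\tag{2.6}$$

*Here $\xi_k,\xi_k'$ have mean zero given $x_1,\dots,x_k$, and*

$$\|q[Y_k^\circ]\|\le CL_k^{-1},\qquad\|\xi_k\|_4\le CL_k^{-7/4},\qquad\|\xi_k'\|\le CL_k^{-2}.$$

*Proof.* Write $Y=Y_k(x_{k+1})$. By the Sherman–Morrison formula,

$$H_k^+:=\big(S_{k+1}+(1-k/N)B-z\big)^{-1}=H_k-Y.$$

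Also $H_{k+1}=H_k^++Z_k$, where $Z_k=N^{-1}H_{k+1}BH_k^+$. By (2.1) and (2.2), each of $H_k,H_k^+,H_{k+1}$ has squared Hilbert–Schmidt norm at most $CN^2\theta_k/L_k$. Therefore

$$\|Z_k\|_1\le CN\theta_k/L_k,\qquad\|Z_k\|\le CN/L_k^2.$$

This proves the first assertion.

Now let $\|\Delta_k\|\le1$. Then $\theta_k\le1+\kappa^{-1}\operatorname{Im}\langle Q_k\rangle\le C$. The matrix

$$W_k=Z_k-N^{-1}H_kBH_k=N^{-1}\big((H_{k+1}-H_k)BH_k^+-H_kBY\big)$$

has trace norm at most $CN/L_k^2$. We use the identity

$$b\,H_kxx^TH_k/N=(1+b\Delta_k)Y_k.\tag{2.7}$$

It gives $H_{k+1}-H_k=-Y_k^\circ+D_k+W_k$, where

$$D_k=\langle b\Delta_kY_k\rangle=N^{-1}H_kA[b^2\Delta_k]H_k-\langle b^2\Delta_k^2Y_k\rangle.$$

By (2.2), $\|D_k\|_1\le CN\|\Delta_k\|/L_k$, and (2.3) holds. Applying $q$ gives (2.4).

Next,

$$T_{k+1}-T_k=2T(H_k,-Y_k^\circ+D_k+W_k)+T(Z_k-Y,Z_k-Y).$$

By Lemma 1.1, all terms containing $D_k$, $W_k$ or $Z_k$ fit into the remainder of (2.5). Comparison of kernels, using (2.7), shows that

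$$T_kb^2T_k=\big\langle(1+b\Delta_k)^2\,T(Y_k,Y_k)\big\rangle=\langle T(Y_k,Y_k)\rangle+O(\|\Delta_k\|L_k^{-2}).$$

Thus (2.5) holds with

$$\xi_k=-2T(H_k,Y_k^\circ)+T(Y,Y)-\langle T(Y_k,Y_k)\rangle.$$

Lemma 1.1 gives $\|\xi_k\|\le CL_k^{-2}$ and $\|\xi_k\|_2\le CL_k^{-3/2}$. The required bound follows from $\|\xi_k\|_4^2\le\|\xi_k\|\|\xi_k\|_2$.

For (2.6), repeat this calculation with $N^{-1}q[X\Omega Y]$ in place of $T(X,Y)$. This bilinear map is also symmetric, and its norm is at most $C\|X\|\|Y\|_1/N^2$. ∎

The non-random counterparts of $T_k$ and $V_k$ are

$$T_k^0=\big(I-\tfrac kNKb^2\big)^{-1}T_0,\qquad V_k^0=\big(I-\tfrac kNKb^2\big)^{-1}V_0.$$

By Lemma 1.2, both have norm at most $C/N$. The resolvent identity gives

$$T_{k+1}^0-T_k^0=T_k^0b^2T_k^0+O(N^{-3}),\qquad V_{k+1}^0-V_k^0=T_k^0b^2V_k^0+O(N^{-3}).\tag{2.8}$$

Put $U_k=T_k-T_k^0$. Let $\tau$ be the first $k$ for which

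$$\|\Delta_k\|>L_k^{-2/5}\quad\text{or}\quad\|U_k\|>L_k^{-6/5},$$

with $\tau=\infty$ if there is none. For $k<\tau$ we have

$$\|T_k\|\le Ca_k,\qquad\text{where } a_k=N^{-1}+L_k^{-6/5}\text{ and }\sum_ka_k\le C.\tag{2.9}$$

We shall use the following inequality. If $d_j$ are martingale differences in a Hilbert space or in the Schatten class of order 4, with norms bounded by constants $c_j$, then

$$\Big[\sum d_j\Big]_p\le C_p\Big(\sum c_j^2\Big)^{1/2}.\tag{2.10}$$

It follows from Pinelis's bound for 2-smooth spaces [17, Theorem 3.5] and the 2-smoothness of this Schatten class [18].

**Lemma 2.2.** *For every $p\ge2$,*

1° $[\Delta_{k\wedge\tau}]_p\le C_pL_k^{-1/2}$ *and* $[U_{k\wedge\tau}]_p\le C_pL_k^{-5/4}$;

2° $[V_{k\wedge\tau}-V^0_{k\wedge\tau}]_p\le C_pL_k^{-3/2}$;

3° $\mathbf P(\tau\le N)\le C_pL^{-p}$ *and* $\big[N^{-1}\|H_N-H_{N\wedge\tau}\|_1\big]_p\le C_p/L$.

*In particular, $[\Delta_N]_p\le C_pL^{-1/2}$.*

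*Proof.* 1°. Sum (2.4), (2.5) and (2.8) over $j<k\wedge\tau$. By (2.9) and (2.10),

$$\begin{aligned}[\Delta_{k\wedge\tau}]_p&\le C_pL_k^{-1/2}+C\sum_{j<k}a_j[\Delta_{j\wedge\tau}]_p,\\ [U_{k\wedge\tau}]_p&\le C_pL_k^{-5/4}+C\sum_{j<k}a_j[U_{j\wedge\tau}]_p.\end{aligned}$$

The free terms increase with $k$, so Gronwall's inequality proves 1°.

2°. Let $v_k$ be the supremum of the left-hand side over $\Omega$. The difference between the drifts in (2.6) and (2.8) is

$$T_jb^2(V_j-V_j^0)+U_jf_j,\qquad f_j=b^2V_j^0.$$

Here $f_j$ is non-random and $\|f_j\|\le C/N$. The function $U_jf_j$ is exactly $V_j-V_j^0$ formed with $A[f_j]$ in place of $\Omega$. Thus its $[\,\cdot\,]_p$-norm on $\{j<\tau\}$ is at most $Cv_j/N$. Using 1° for the remainder in (2.6), we get

$$v_k\le C_pL_k^{-3/2}+C\sum_{j<k}a_jv_j.$$

Gronwall's inequality applies again.

3°. By 1° and Markov's inequality, $\mathbf P(\tau=k)\le C_rL_k^{-r}$ for every $r$. On $\{\tau\le N\}$ we have $\theta_{\tau-1}\le C$, and Lemma 2.1 gives $\theta_{j+1}\le(1+C/L_j)\theta_j$ at every step. Hence $N^{-1}\|H_N-H_\tau\|_1\le CL_\tau^{C}$. Sum over the values of $\tau$, taking $r$ sufficiently large. ∎

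## 3. Upper estimates of the remainder terms

**Theorem 3.1.** *Suppose (A) holds and $z$ is an inner point with $\eta\ge1/N$. For every non-random $\Omega$ with $\|\Omega\|\le1$,*

$$\mathbf E\Big|\frac1n\operatorname{tr}\Omega\big(H(z)-R\big)\Big|^2\le C\Big(\frac1{N^2\eta^2}+\frac\gamma N\Big).\tag{3.1}$$

*The same holds for the sample covariance matrix centered at the sample mean.*

*Proof.* We may take $\Omega$ symmetric. Put $\sigma_k(\Omega)=N^{-1}\operatorname{tr}\Omega(H_k-R)$ and $w_k=N^{-1}\operatorname{tr}\Omega Y_k$. For $k<\tau$, (2.3) gives

$$\sigma_{k+1}(\Omega)-\sigma_k(\Omega)=-\big(w_k(x_{k+1})-\langle w_k\rangle\big)+\sigma_k\big(A[b^2V_k^0]\big)+r_k,\tag{3.2}$$

where

$$|r_k|\le C\big(\|V_k-V_k^0\|\|\Delta_k\|+\|\Delta_k\|^2L_k^{-1}+L_k^{-2}\big).$$

By Lemma 2.2, $[r_k\operatorname{ind}(k<\tau)]_2\le CL_k^{-2}$.

We estimate the conditional variance in (3.2). By (2.2) and (2.7), $|w_k|\le C/L_k$ and $w_k=bV_k-b\Delta_kw_k$. Therefore

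$$\big[(w_k-bV_k^0)\operatorname{ind}(k<\tau)\big]_2\le CL_k^{-3/2}.$$

The equation $V_k^0=V_0+(k/N)Kb^2V_k^0$ shows that $V_k^0=q[X]/N$ with $\|X\|\le C$. By Lemma 1.1, $q[X]$ and $Q$ are within $C\sqrt\gamma$ of their means in $\mathcal H$. Since $b$ and $(1+\langle Q\rangle)^{-1}$ are bounded, $\operatorname{var}(bV_k^0)\le C\gamma/N^2$.

The stopped martingale in (3.2) thus has second moment at most $C(L^{-2}+\gamma/N)$. As $\|A[b^2V_k^0]\|\le C/N$, the numbers $\sigma_k^*=\sup_\Omega[\sigma_{k\wedge\tau}(\Omega)]_2$ satisfy

$$\sigma_k^*\le C\big(L^{-1}+\sqrt{\gamma/N}\big)+\frac CN\sum_{j<k}\sigma_j^*.$$

Gronwall's inequality and Lemma 2.2, 3° prove (3.1). Centering changes the resolvent by a matrix of rank at most one and norm at most $2/\eta$. ∎

The next theorem extends the description of separate matrix elements in [1, Theorem 3.3] to short intervals.

**Theorem 3.2.** *Suppose (A) holds and $z$ is an inner point with $\eta\ge N^{-1+\varepsilon}$, where $\varepsilon>0$. For every non-random real unit vector $e$,*

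$$\mathbf E\big|e^T(H(z)-R)e\big|\le C_\varepsilon(N\eta)^{-1/5}.$$

*Proof.* Constants in this proof may depend on $\varepsilon$. Put $\mu_k=e^TH_ke$ and $\Theta=1+\mathbf E\max_k|\mu_{k\wedge\tau}|$. Define

$$\alpha_k=\frac{(e^TH_kx)^2}{N},\qquad\beta_k=\frac{\alpha_k}{1+Q_k}=e^TY_ke,\qquad\alpha_k^+=\frac{\alpha_k}{(1+Q_k)^2}.$$

By (2.1), $|H_ke|^2\le CN|\mu_k|/L_k$, so $\|\alpha_k\|\le C|\mu_k|/L_k$. Since $L\ge N^\varepsilon$, Lemma 2.2 gives

$$\mathbf E|\mu_k|\le\Theta+CN\,\mathbf P(\tau\le N)\le C\Theta.$$

We control small denominators by exchangeability. We have $\alpha_k^+(x_{k+1})=(e^TH_k^+x_{k+1})^2/N$, and $H_k^+$ is a symmetric function of $x_1,\dots,x_{k+1}$. Moreover, $|S_{k+1}H_k^+e|\le1+C|H_k^+e|$ and $|H_k^+e|\le C|H_{k+1}e|$. With $\lambda_k=N/(k+1)$, it follows that

$$\mathbf E\langle|\alpha_k^+|\rangle=\frac{\mathbf E\,(H_k^+e)^*S_{k+1}H_k^+e}{k+1}\le\frac{C\lambda_k\Theta}{L_k}.\tag{3.3}$$

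By (2.7), with functions evaluated at $x_{k+1}$,

$$\mu_{k+1}-\mu_k=-\big(b\alpha_k-\langle b\alpha_k\rangle\big)+b\Delta_k\beta_k+e^TW_ke.\tag{3.4}$$

Considering $|b\Delta_k|\le2$ and $|b\Delta_k|>2$ separately, we find

$$|b\Delta_k\beta_k|\le C|\Delta_k\alpha_k|+C|\Delta_k\alpha_k|^{1/2}|\alpha_k^+|^{1/2}.$$

For the last term of (3.4), use

$$Z_k=N^{-1}H_k^+BH_k^++N^{-2}H_k^+BH_{k+1}BH_k^+,\qquad|Y_ke|^2=\|Y_k\|\,|\beta_k|.$$

These identities give

$$|e^TW_ke|\le C\big(L_k^{-3/2}|\mu_k|+L_k^{-1/2}|\beta_k|\big),\qquad|\beta_k|=|\alpha_k\alpha_k^+|^{1/2}.$$

On $\{k<\tau\}$ we have $\langle|\Delta_k\alpha_k|\rangle\le C|\mu_k|L_k^{-7/5}$. By (3.3) and the Schwarz inequality, the last two terms of (3.4) have absolute mean at most $C\Theta\lambda_k^{1/2}L_k^{-6/5}$ on this event. These bounds sum to at most $C\Theta L^{-1/5}$.

For a scalar martingale starting at zero, the mean of its maximal modulus is at most a constant times the mean square root of the sum of its conditional variances [19]. The stopped martingale in (3.4) therefore contributes at most $C\Theta L^{-1/2}$. Thus

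$$\mathbf E\max_k|\mu_{k\wedge\tau}-\mu_0|\le C\Theta L^{-1/5}.$$

For large $N$ this implies $\Theta\le C$, and the theorem follows from the bound on $\mathbf P(\tau\le N)$. For bounded $N$ it follows from $\|H(z)\|\le N$. ∎

## 4. A lower bound for every population

We now show that no choice of dependence between components improves the first term of (3.1) where that term leads. For a function $f$ of the sample and of $x$, write $|f|_p=(\mathbf E\langle|f|^p\rangle)^{1/p}$.

**Lemma 4.1.** *Let $z$ be inner, with $\eta$ and $1/L$ sufficiently small. Then, for every non-random $\psi\in\mathcal H$,*

$$|\psi+b\Delta_N|_{3/2}\ge cL^{-1/2}.$$

*Proof.* Put $d_k=b\,q[Y_k^\circ]\operatorname{ind}(k<\tau)$. By (2.4), (2.9) and Lemma 2.2,

$$\Big|b\Delta_N+\sum_{k<N}d_k\Big|_2\le\frac CL+C\sum_ka_kL_k^{-1/2}\le CL^{-1/2}\big(\eta^{1/2}+L^{-1/5}\big).\tag{4.1}$$

Let $\ell=\lfloor L\rfloor$. Fix $k\in[N-\ell,N-1]$ and condition on $x_1,\dots,x_k$ with $k<\tau$. Then $\operatorname{Im}\langle Q_k\rangle\asymp1$, and (2.1) gives $\|H_k\|_2^2\asymp N^2/L$.

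Let $\mathbf E'$ denote the mean over two new independent observations $x,x'$, and put

$$\chi=|x^TH_kx'|^2/N^2,\qquad w=|1+Q_k(x)|\,|1+Q(x')|.$$

Since $\Sigma\ge\kappa I$, we have $\mathbf E'\chi\ge c/L$. Lemma 1.1 gives $\mathbf E'\chi^2\le C/L^2$ and $\mathbf E'w^2\le C$. Hence

$$\mathbf E'\big|b(x')\,q[Y_k(x)](x')\big|=\mathbf E'\frac\chi w\ge\frac{(\mathbf E'\chi)^2}{\mathbf E'\chi w}\ge\frac cL.$$

Centering does not affect this estimate, because

$$\|q[\langle Y_k\rangle]\|=\|T_kb-q[D_k]\|\le CL^{-1}\big(\eta+L^{-1/5}\big).$$

Since $\mathbf P(\tau>N)\ge1/2$, we obtain $|d_k|_{3/2}\ge|d_k|_1\ge c/L$ for these $k$.

Burkholder's inequality [19] states that the $L^{3/2}$ norm of a scalar martingale, with any initial value, dominates a constant multiple of the norm of its square function. Apply it for each fixed $x$, and then apply Hölder's inequality:

$$\Big|\psi-\sum_kd_k\Big|_{3/2}^{3/2}\ge c\,\mathbf E\Big\langle\Big(\sum_k|d_k|^2\Big)^{3/4}\Big\rangle\ge c\,\ell^{-1/4}\sum_{k=N-\ell}^{N-1}|d_k|_{3/2}^{3/2}\ge cL^{-3/4}.$$

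Together with (4.1), this proves the lemma. ∎

**Theorem 4.1.** *There are constants $\rho>1$, $L_0$, $\eta_0$ and $c$, depending only on $\kappa$, with the following property. Suppose (A) holds, $u+i\eta$ is an inner point, and*

$$L_0/N\le\eta\le\min\big(\eta_0,(\gamma N)^{-1/2}\big).$$

*Then*

$$\max_{\eta\le v\le\rho\eta}\operatorname{var}g(u+iv)\ge\frac c{N^2\eta^2}.\tag{4.2}$$

*Proof.* We shall choose $\rho$ first, and then $L_0$ and $\eta_0$. Put $z_1=u+i\eta$, $z_2=u+i\rho\eta$, and

$$\Lambda_k=\int_{z_1}^{z_2}\operatorname{tr}(S_k-w)^{-1}\,dw,\qquad P_k(w)=q[(S_k-w)^{-1}].$$

Adding an observation changes the integrand by $-P_k'(w)/(1+P_k(w))$, whose modulus is at most $1/\operatorname{Im}w$. Thus $\Lambda_{k+1}-\Lambda_k=\phi_k(x_{k+1})$, where

$$\phi_k=\log(1+P_k(z_1))-\log(1+P_k(z_2)),\qquad|\phi_k|\le\log\rho.$$

We use principal logarithms.

Let $N-L\le k<N$. The function $P_k(z_i)$ is the terminal quadratic form of Section 2 for sample size $k$ and spectral argument $Nz_i/k$. The matrix $R$ solves the corresponding canonical equation with error at most $C\rho\eta$. If $\rho\eta_0$ is small, Lemma 1.2 shows that both arguments are inner with constant $\kappa/2$. All previous estimates therefore apply, with constants independent of $\rho$. The respective values of the parameter $L$ are $L$ and $\rho L$.

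Denote the corresponding non-random functions by $Q^{(i)}$ and $b_i$. Put

$$\Delta^{(i)}=P_k(z_i)-Q^{(i)},\qquad\psi_k=\log(1+Q^{(1)})-\log(1+Q^{(2)}).$$

By (1.3), $|\psi_k|\le C$. With $d=|\Delta^{(1)}|+|\Delta^{(2)}|$, we have

$$\phi_k=\psi_k+b_1\Delta^{(1)}-b_2\Delta^{(2)}+r,\qquad|r|\le C_\rho\min(d,d^2).\tag{4.3}$$

For small $d$ this is Taylor's formula. For other $d$ it follows from the bounds on $\phi_k$ and $\psi_k$.

Since $\min(d,d^2)^{3/2}\le d^2$, Lemma 2.2 gives

$$|r|_{3/2}\le C_\rho L^{-2/3},\qquad[\langle r\rangle]_2\le C_\rho/L.$$

Theorem 3.1, applied with $\Omega$ proportional to $A[b_i]$, gives $[\langle b_i\Delta^{(i)}\rangle]_2\le C/L$. Here we have used $\gamma/N\le L^{-2}$. Therefore

$$[\langle\phi_k\rangle-\langle\psi_k\rangle]_2\le C_\rho/L.\tag{4.4}$$

Apply Lemma 4.1 to $\psi_k-\langle\psi_k\rangle+b_1\Delta^{(1)}$. By (4.3) and (4.4),

$$|\phi_k-\langle\phi_k\rangle|_2\ge|\phi_k-\langle\phi_k\rangle|_{3/2}\ge cL^{-1/2}-C(\rho L)^{-1/2}-C_\rho L^{-2/3}.$$

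Choose $\rho$ and then $L_0$ so that the right-hand side is at least $cL^{-1/2}/2$.

For an integer $\ell\le L$, write

$$\Lambda_N=\Big(\Lambda_{N-\ell}+\sum\langle\psi_k\rangle\Big)+\sum\big(\phi_k(x_{k+1})-\langle\phi_k\rangle\big)+\sum\langle\phi_k-\psi_k\rangle,$$

where the sums run over $N-\ell\le k<N$. The middle sum consists of martingale differences. They are orthogonal to each other and to all functions of $x_1,\dots,x_{N-\ell}$. Consequently,

$$\sqrt{\operatorname{var}\Lambda_N}\ge c\sqrt{\ell/L}-C_\rho\,\ell/L.$$

Take $\ell=\lceil\delta L\rceil$ with a sufficiently small constant $\delta$, increasing $L_0$ if necessary. Then $\operatorname{var}\Lambda_N\ge c$. On the other hand,

$$\sqrt{\operatorname{var}\Lambda_N}\le n\int_\eta^{\rho\eta}\sqrt{\operatorname{var}g(u+iv)}\,dv.$$

This proves (4.2). ∎

**Remark.** By Lemma 1.2 and Theorem 3.1, the maximum in (4.2) is also at most $C/(N\eta)^2$. Since $\gamma\le1$, this two-sided estimate covers all inner points with $L_0/N\le\eta\le\min(\eta_0,N^{-1/2})$, whatever the value of $\gamma$.

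## 5. Accuracy of the description by two moments

Let $F$ be the Marchenko–Pastur law associated with $\Sigma$ and $y$. Its Stieltjes transform $m$ satisfies

$$m=n^{-1}\operatorname{tr}R_\Sigma,\qquad R_\Sigma=(s\Sigma-z)^{-1},\qquad s=1-y-yzm.$$

This is the principal part of equation (3.5) of [1], with $t=-1/z$. We consider points satisfying

**(B)** $\quad|z|\le1/\kappa,\qquad1/N\le\eta\le1,\qquad\operatorname{Im}s(z)\le-\kappa.$

For $u>0$ we have $-\operatorname{Im}s(u+i0)=\pi yuF'(u)$, so this is the usual bulk condition. It involves only $\Sigma$, $y$ and the position of $z$.

**Theorem 5.1.** *There is $\gamma_0=\gamma_0(\kappa)>0$ such that, under (A), (B) and $\gamma\le\gamma_0$,*

1° *$z$ is inner, with a smaller constant depending only on $\kappa$, and*

$$\|R-R_\Sigma\|\le C\sqrt\gamma,\qquad N^{-1}\|R-R_\Sigma\|_1\le C\gamma;$$

2° $[g(z)-m(z)]_2\le C\big(\gamma+1/(N\eta)\big)$.

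*Proof.* Condition (B) gives successively $\|R_\Sigma\|\le\kappa^{-2}$, $|s|\le C$ and $\operatorname{Im}R_\Sigma\ge cI$. Also $s=(1+\langle q[R_\Sigma]\rangle)^{-1}$. By Lemma 1.1, $R_\Sigma$ solves (1.1) with error at most $C\sqrt\gamma$. Lemma 1.2 supplies $R$ and the first estimate.

For this solution put $\beta=(1+\langle Q\rangle)^{-1}$ and $\delta=Q-\langle Q\rangle$. Then

$$b=\beta-\beta^2\delta+\beta^2\delta^2b.$$

Hence $\langle b\rangle=\beta+O(\gamma)$. Since also $b-\beta=-\beta b\delta$, we have $\operatorname{var}b\le C\gamma$. Duality and Lemma 1.1 give

$$N^{-1}\|A[b-\langle b\rangle]\|_1=\sup_{\|\Omega\|\le1}\big|\langle(b-\langle b\rangle)q[\Omega]\rangle\big|\le C\gamma.$$

It follows that

$$R-R_\Sigma=(s-\beta)R\Sigma R_\Sigma+\mathcal E,\qquad\|\mathcal E\|_1\le CN\gamma.\tag{5.1}$$

Multiply by $\Sigma$ and take the trace. This yields

$$(s-\beta)\big(1-s\beta N^{-1}\operatorname{tr}\Sigma R\Sigma R_\Sigma\big)=O(\gamma).$$

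The second factor, viewed as a constant function, is within $C\sqrt\gamma$ of $(I-Kb^2)1$ in $\mathcal H$. By Lemma 1.2, its modulus is at least $c$. Thus $s-\beta=O(\gamma)$, and (5.1) completes 1°.

Statement 2° follows from Theorem 3.1 and $\sqrt{\gamma/N}\le\gamma+1/N$. ∎

**Corollary.** *Let (A) hold and $\gamma\le\gamma_0$. Let $\mathcal I$ be a closed interval of length $l\in[1/N,1]$, and suppose (B) holds for all $u\in\mathcal I$ and $1/N\le\eta\le l$. Then the number $\mathcal N(\mathcal I)$ of eigenvalues of $S_N$ in $\mathcal I$ satisfies*

$$[\mathcal N(\mathcal I)-nF(\mathcal I)]_2\le C\big(\log(2Nl)+\gamma Nl\big).$$

*Proof.* Apart from atoms at the endpoints, the difference equals $(n/\pi)\operatorname{Im}\int(g-m)\,dz$ along the three upper sides of the square with base $\mathcal I$. Above height $1/N$, apply Theorem 5.1.

On the remaining segment at an endpoint $u$, an eigenvalue $\lambda$ contributes $\pm\pi^{-1}\arctan(1/t)$, where $t=N(\lambda-u)$. We have

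$$\arctan\frac1t=\frac t{1+t^2}+O\Big(\frac1{1+t^2}\Big).$$

Hence that segment and any atom at $u$ contribute at most $C(|g|+|m|)(u+i/N)$. This quantity is bounded in the square mean. ∎

We can now find the exact worst-case error. Let $\mathfrak K(\gamma_*)$ be the class of populations with $\Sigma=I$, $M\le4$ and $\gamma\le\gamma_*$.

**Theorem 5.2.** *There are constants $\rho,L_0,\eta_0,\gamma_0$, depending only on $\kappa$, with the following property. Let $\kappa\le y\le1/\kappa$, $\ 3/n\le\gamma_*\le\gamma_0$ and $L_0/N\le\eta\le\eta_0$. Suppose (B) holds, for $\Sigma=I$, at all points $u+iv$ with $\eta\le v\le\rho\eta$. Then*

$$\inf_a\ \sup_{\mathfrak K(\gamma_*)}\ \sup_{\eta\le v\le\rho\eta}\,[g(u+iv)-a(v)]_2\ \asymp\ \gamma_*+\frac1{N\eta},$$

*where the infimum is over all non-random functions. This order is attained by $a(v)=m(u+iv)$.*

*Proof.* Denote the left-hand side by $\mathcal R$. The upper bound is Theorem 5.1.

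For the lower bound, take independent symmetric signs $\epsilon_0,\dots,\epsilon_n$ and put

$$x=\sqrt{1+\sigma\epsilon_0}\;(\epsilon_1,\dots,\epsilon_n)^T,\qquad0\le\sigma\le\tfrac12.$$

Then $\Sigma=I$, $1\le M\le4$ and $\gamma\le\sigma^2+3/n$. For $\sigma=0$, Theorem 4.1 applies and gives $\mathcal R\ge c/L$.

Now take $\sigma^2=\gamma_*-3/n$. The iteration in Lemma 1.2, started from $mI$, preserves scalar matrices. Thus $R=wI$, and (1.1) becomes

$$\frac1w+z-\frac1{1+yw}=-\frac{yw\,\sigma^2}{(1+yw)\big((1+yw)^2-y^2w^2\sigma^2\big)}.$$

The right-hand side has modulus at least $c\sigma^2$. The left-hand side vanishes at $w=m$ and is Lipschitz on $\operatorname{Im}w\ge c$. Hence $|w-m|\ge c\sigma^2$.

For $\sigma=0$ the solution is $mI$. Applying Theorem 3.1 to the two populations, we obtain

$$2\mathcal R\ge c\sigma^2-C\big(L^{-1}+\sqrt{\gamma_*/N}\big)\ge c'\gamma_*-C'/L.$$

Together with $\mathcal R\ge c/L$, this proves the theorem. ∎

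**Example 1.** Let $x=\sqrt r\,\epsilon$. Here $\epsilon$ has four-wise independent symmetric sign components, and $r\ge0$ is independent of $\epsilon$, with $\mathbf Er=1$ and bounded $\mathbf Er^2$. Then $M\le3\mathbf Er^2$, while $\gamma$ need not be small. For $R=wI$, (1.1) is the classical equation of [2],

$$\frac1w+z=\mathbf E\frac r{1+yrw}.$$

Thus $z$ is inner whenever $\operatorname{Im}w\ge\kappa$ and $|w|\le1/\kappa$. Sections 3 and 4 apply at these points, although even $|x|^2/n$ need not concentrate.

**Example 2.** Small variance of quadratic forms cannot replace the bound on $M$. Let $n=N$ and $p=d/n\le1/2$. With probability $p$, choose $x$ uniformly from $\pm\sqrt n\,e_1,\dots,\pm\sqrt n\,e_d$. Otherwise, let its first $d$ components vanish and its other components be independent signs divided by $\sqrt{1-p}$.

Then $\Sigma=I$, $|x|^2=n$ and $\nu\le p+C/n$, whereas $M\ge n$. Each coordinate $j\le d$ chosen exactly once produces the eigenvalue 1. Hence

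$$\mathbf E\operatorname{Im}g(1+i\eta)\ge\frac p\eta\Big(1-\frac1n\Big)^{n-1}\ge\frac p{3\eta}.$$

The point 1 lies in the bulk and $m(1+i\eta)$ is bounded. For an arbitrarily small fixed $p$, the approximation therefore fails when $\eta\ll p$.

## Discussion

Inside the spectrum, the two parameters of [1] play different roles. Under (A), the bound on $M$ allows the spectrum to be resolved down to a large constant multiple of the eigenvalue spacing. A small $\gamma$ then controls the error made by keeping only two moments, and this error stays of order at most $\gamma$ as the intervals shrink. Theorem 5.2 shows that neither term of $\gamma+1/(N\eta)$ can be reduced in the worst case. Theorem 4.1 shows that, in its range, the second term cannot be reduced even by choosing the most favourable population.

The results do not cover spectral edges, which are treated in [9], [10] under stronger hypotheses. For large $\gamma$, being an inner point is an assumption on the solution of (1.1). The lower bound concerns a range of comparable heights rather than each height separately. We do not claim that the exponent $1/5$ in Theorem 3.2 is sharp; under the hypotheses of [10] it is $1/2$, up to a factor $N^\varepsilon$. Finally, all our statements concern the sample spectrum. Recovering the spectrum of $\Sigma$ from it is a separate inverse problem.
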